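# Dynamics of on-line learning of structurally unrealizable rules with non-Gaussian inputs: trapping and acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the input distribution controls the time a sigmoidal perceptron needs to begin learning from a teacher of reversed wedge type. The teacher has random bounded weights with a density, and an odd transfer function of bounded variation whose first non-zero Hermite coefficient has order $k\ge5$. The student has an error-function output of sufficiently small fixed gain. It performs spherical on-line gradient ascent on its correlation with the teacher, starting from an overlap that is a large constant times $N^{-1/2}$. The $N$ input components are i.i.d., symmetric and sub-Gaussian. For Gaussian inputs the time is known to be of order $N^{k-1}$. We prove that this law is not universal. If the fourth cumulant of the inputs is negative, as it is for binary inputs, the overlap stays $O(N^{-1/4})$ for $e^{c\sqrt N}$ steps, under every bounded non-negative learning rate schedule. If it is positive, the time at the best constant rate has order $N^{k/2}$ for $k\equiv1$ and $N^{(k+1)/2}$ for $k\equiv3 \pmod 4$. If it is zero, the first non-zero higher cumulant decides. For the ordinary reversed wedge at its critical width, with binary inputs, we also find the exact Hebbian learning curve, and we show that with binary teacher weights trapping and acceleration alternate as $N$ grows.

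---

Statistical mechanical theories of on-line learning (see [1] for a review) rarely distinguish between binary and Gaussian inputs. The fields are sums of many small terms, and on the usual scale of $O(N)$ steps the central limit theorem hides the difference. On this scale Hebbian learning from restricted training sets was solved exactly, first for noisy teachers [2] and then, by Inoue and Coolen [3], for binary inputs and a teacher with the reversed wedge transfer function $T_a(y)={\rm sgn}[y(a-y)(a+y)]$. In [3] the student–teacher overlap is driven by the single number
$$\rho_a=\sqrt{2/\pi}\,(1-2e^{-a^2/2}),$$
which vanishes at the critical width $a_c=\sqrt{2\log2}$. This width is also singular for other learning rules and for message passing [4, 5]. The question there is how long the student stays on its initial plateau. Since the leading term is absent, corrections to the central limit theorem can no longer be discarded without proof.

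For Gaussian inputs the answer is known. If the first non-zero Hermite coefficient has order $k\ge3$, on-line gradient learning takes of order $N^{k-1}$ steps, as shown by Ben Arous, Gheissari and Jagannath [6]. Smoothing the loss reduces this to about $N^{k/2}$ [7], which is optimal for statistical query and low-degree methods when the outputs are binary [8]. Recovery guarantees have been extended to some spherically symmetric and nearly Gaussian inputs [9] (see also [10]), and a random shift of the input mean is known to remove the plateau [11]. The closest work to ours is that of Gheissari and Jagannath [12]. They prove that the order parameter flow on the scale of $O(N)$ steps is universal for product inputs and delocalized weights, and they show that fluctuations around its fixed points need not be.

In this letter we show that universality fails for the learning time itself, even though the inputs are centred and the teacher's weights are delocalized. For a teacher of sufficiently high order and a sigmoidal student of small gain, the Gaussian law is a borderline case. On one side the student is trapped for a stretched-exponential time. On the other it learns polynomially faster. The sign of one cumulant selects the side.

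We consider inputs $\boldsymbol\xi\in\mathbb R^N$ whose components are i.i.d., symmetric and sub-Gaussian, with unit variance. Unless they are Gaussian, there is a smallest $r>2$ for which their $r$-th cumulant $\kappa$ is non-zero, and $r$ is even. Binary inputs have $r=4$ and $\kappa=-2$. Brackets $\langle\cdots\rangle$ denote the average over one example. The letters $c,C$ denote positive constants that do not depend on $N$ or on the student's weights, and $N$ is always taken large.

The teacher's weight vector is $\boldsymbol B=\boldsymbol b/|\boldsymbol b|$. Here $b_1,b_2,\ldots$ are i.i.d. and bounded, have a density, and have moments $m_j$ with $m_2=1$. Our statements hold for almost every such sequence. The output $T=\pm1$ has conditional mean $h(y)$, where $y=\boldsymbol B\cdot\boldsymbol\xi$ and $h$ is odd and of bounded variation. With $\phi$ the standard Gaussian density and ${\rm He}_j$ the monic Hermite polynomials, we write
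$$H_j=\int dz\,\phi(z)H(z){\rm He}_j(z)$$
for any function $H$. The *order* of the teacher is the smallest $k$ with $h_k\neq0$. It is odd, and we assume $k\ge3$. Replacing $(\boldsymbol B,h)$ by $(-\boldsymbol B,-h)$ does not change the teacher, so we may take $(-1)^{(k-1)/2}h_k>0$.

For the reversed wedge with $a=a_c$, integration by parts gives $h_j=\sqrt{2/\pi}\,[{\rm He}_{j-1}(0)-{\rm He}_{j-1}(a)]$ for odd $j$. Hence
$$h_1=0,\qquad h_3=-\sqrt{2/\pi}\,a^2,\qquad h_5=\sqrt{2/\pi}\,a^2(6-a^2).\tag{1}$$

Noise-free multiple wedges exist for every odd order $k$. The Hobby–Rice theorem [13] says that any $s$ integrable functions on an interval are orthogonal to some $\pm1$-valued function with at most $s$ sign changes. Apply it to $z\phi,z^3\phi,\ldots,z^{k-2}\phi$ on $(0,\infty)$ and extend the result to an odd function. This function has at most $k$ sign changes and is orthogonal to all polynomials of degree below $k$. It is not orthogonal to the polynomial whose roots are its sign changes, so its order is exactly $k$.

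The student has a unit weight vector $\boldsymbol J$, field $x=\boldsymbol J\cdot\boldsymbol\xi$ and overlap $R=\boldsymbol J\cdot\boldsymbol B$. Its transfer function $\sigma$ is a *sigmoid*, by which we mean that $\sigma$ is odd and $g=\sigma'$ is a positive Schwartz function. Our main example is the error function of gain $\beta$, for which $g(x)=e^{-\beta^2x^2/2}$. We use the learning rule
$$\boldsymbol J\to\frac{\boldsymbol J+\zeta\boldsymbol v}{|\boldsymbol J+\zeta\boldsymbol v|},\qquad \boldsymbol v=Tg(x)(\boldsymbol\xi-x\boldsymbol J),\qquad \zeta=\frac{\eta}{N},\quad 0\le\eta\le1.\tag{2}$$
This is a normalized Hebbian rule modulated by $g$. It is also the spherical gradient rule of [6] for the correlation $\langle T\sigma(x)\rangle$. Any other constant bound on $\eta$ can be absorbed into $\sigma$. Each step uses a new example unless stated otherwise.

We say that *the escape time has order* $\tau$ if there is an $R_*>0$ with the following two properties, for every sufficiently large constant $K$ and all starting vectors with $K\le\sqrt N R(0)\le2K$.

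- For any prescribed probability below one, some time-independent rate $\eta_N$ brings $R$ up to $R_*$ within $O(\tau)$ steps with at least that probability.
- For every choice of time-independent rates $\eta_N$, the probability that $|R|$ reaches $R_*$ within $o(\tau)$ steps tends to zero.

A uniformly random start satisfies the condition on $R(0)$ with probability bounded away from zero. We put
$$n=k-1=qr+d\quad(0\le d<r),\qquad \delta=N^{-1/2},\qquad \epsilon=N^{1/r-1/2}.\tag{3}$$
Thus $d$ is even and $\epsilon^r=\delta^{r-2}$. For Gaussian inputs we set $q=0$ and $d=n$, and $\epsilon$ plays no role.

**Theorem 1.** *There is a $\beta_0(k)>0$ such that the following holds for the error-function student with any fixed gain $0<\beta<\beta_0(k)$.*

*(i) If the inputs are Gaussian, or if $k<r$, the escape time has order $N^{k-1}$.*

*(ii) If $k>r$ and $(-1)^{r/2}\kappa<0$, the student is trapped. For every start with $R(0)=o(\epsilon)$ and every schedule $\eta_\ell\in[0,1]$, which may depend on the past,*
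$${\rm Prob}\Big[\,|R(\ell)|\le C\epsilon\ \text{ for all }\ \ell\le e^{cN^{2/r}}\Big]\ge1-e^{-cN^{2/r}}.\tag{4}$$
*If the examples are instead drawn at random from a restricted training set of size $p\gg N\epsilon^{-2n}$, then (4) holds with probability tending to one over that set.*

*(iii) If $k>r$ and $(-1)^{r/2}\kappa>0$, the escape time has order*
$$\tau=N^{\,n-\frac2r[n-\max(d,1)]}.\tag{5}$$

*The condition $\beta^2<2/k$ suffices in (i) and (iii), and also in (ii) when $q=1$.*

The Gaussian case of (i) is essentially the result of [6]. For $r=4$ and $k\ge5$ the three possibilities are as follows.

| Inputs | $k\equiv1 \pmod 4$ | $k\equiv3\pmod4$ |
|---|---|---|
| $\kappa<0$, e.g. binary | at least $e^{c\sqrt N}$ | at least $e^{c\sqrt N}$ |
| Gaussian | $N^{k-1}$ | $N^{k-1}$ |
| $\kappa>0$ | $N^{k/2}$ | $N^{(k+1)/2}$ |

For example, let $\xi_i=\pm s^{-1/2}$ with probability $s/2$ each, and $\xi_i=0$ otherwise. The fourth cumulant is $1/s-3$. The student is therefore trapped for $s>1/3$ and accelerated for $s<1/3$.

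Our first task is to compute averages of the possibly discontinuous function $h$ to any polynomial accuracy. Random weights make this possible even for discrete inputs, an idea due to Klartag and Sodin [14] and developed for Edgeworth expansions by Bobkov [15].

Let $\varphi(s)=\langle e^{is\xi_1}\rangle$ and $f(s)=\sqrt{1-\varphi(s)^2}$, so that $|\varphi|\le e^{-f^2/2}$. Almost surely, for large $N$, we have $|B_i|\le C\delta$ and
$$U(t)\equiv\sum_if(tB_i)^2\ge c\min(t^2,N)\qquad\text{for }|t|\le e^{\sqrt N}.\tag{6}$$
For $|t|\le c\sqrt N$ this holds because $f(s)^2\ge s^2/2$ near zero. For larger $|t|$ put $u=t/|\boldsymbol b|$. The mean of $\varphi(ub_1)^2=\langle\cos[ub_1(\xi_1-\xi_2)]\rangle$ over $b_1$ is at most $1-c$, uniformly for $|u|$ bounded away from zero, because $b_1$ has a density. Hoeffding's inequality gives $\sum_if(ub_i)^2\ge cN$ with exponentially small failure probability. The sum is $CN$-Lipschitz in $u$. A union bound over a grid of mesh $1/N$ and the Borel–Cantelli lemma then give (6).

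**Lemma 1.** *Let $H(y)$ be $h(y)$ or $yh(y)$. Let $W$ be a complex function of $\boldsymbol\xi$ with $|W|\le1$, and put*
$$M(s)=e^{-s^2/2}\langle We^{sy}\rangle=\sum_{j\ge0}M_js^j.$$
*Suppose that, for some $\Gamma\in[1,\sqrt N]$,*
$$|M(s)|\le C\quad(|s|\le2\Gamma),\qquad |\langle We^{ity}\rangle|\le Ce^{-c\min(t^2,N)}\quad(\Gamma\le|t|\le e^{\sqrt N}).$$
*Then for every fixed $L$,*
$$\langle H(y)W\rangle=\sum_{j\le L}H_jM_j+O(\Gamma^{-L}).$$

*Proof.* Put $\Pi(z)=\phi(z)\sum_{j\le L}M_j{\rm He}_j(z)$. The claimed main term is $\int H\Pi$. Let
$$E(t)=\langle We^{ity}\rangle-\int dz\,\Pi(z)e^{itz}=e^{-t^2/2}\sum_{j>L}M_j(it)^j.$$
Cauchy's estimate gives $|M_j|\le C(2\Gamma)^{-j}$, so $|E(t)|\le Ce^{-t^2/2}(|t|/\Gamma)^{L+1}$ for $|t|\le\Gamma$. For larger $|t|$ we bound the two terms of $E$ separately. This yields
$$\int_{|t|\le e^{\sqrt N}}dt\,|E(t)|\le C\Gamma^{-L-1}.\tag{7}$$

Let $H^\circ$ be the restriction of $H$ to $|z|\le\Gamma^{1/2}$. Its $L^1$ norm and total variation are $O(\Gamma)$. Since $y$ is sub-Gaussian, replacing $H$ by $H^\circ$ changes both $\langle HW\rangle$ and $\int H\Pi$ by $O(e^{-c\Gamma})$.

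Next convolve $H^\circ$ with a Gaussian of width $w=e^{-\sqrt N/2}$. Esseen's concentration inequality [16] and (6) give
$$\sup_z{\rm Prob}[|y-z|\le w]\le Cw\int_{|t|\le1/w}dt\,|\langle e^{ity}\rangle|\le Cw.$$
Since $\Pi$ is bounded, the convolution changes both quantities by $O(\Gamma w)$. By Fourier inversion their difference is now at most $C\Gamma\int dt\,|E(t)|e^{-w^2t^2/2}$. This is $O(\Gamma^{-L})$, by (7) and the boundedness of $E$. ∎

Lemma 1 already determines what the unmodulated Hebbian rule of [3] does when $\rho_a=0$. Without weight decay, and on a fixed training set, the direction of that student converges for long times to the direction of $\boldsymbol J_{\rm H}=p^{-1}\sum_\mu T^\mu\boldsymbol\xi^\mu$. Let $R_{\rm H}=\boldsymbol B\cdot\boldsymbol J_{\rm H}/|\boldsymbol J_{\rm H}|$. With Gaussian inputs $\boldsymbol J_{\rm H}$ would have mean zero for every teacher of order $k\ge3$.

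**Theorem 2.** *Let the inputs be binary, and let $p$ depend on $N$ in any way. For the reversed wedge with $a=a_c$,*
$$R_{\rm H}=-\frac{m_4(2-a^2)}{\sqrt{m_4^2(2-a^2)^2+16(m_6-m_4^2)+72\pi N^3/(a^4p)}}+o(1)\tag{8}$$
*in probability. For any teacher of order $k=4q+1$,*
$$R_{\rm H}=\frac{\rho_N}{\sqrt{\rho_N^2+N/p}}+o(1),\qquad \rho_N=\frac{h_k}{q!}\Big(-\frac{m_4}{12N}\Big)^q,\tag{9}$$
*in probability. In particular $|R_{\rm H}|\to1$ in (9) when $p\gg N^{(k+1)/2}$.*

*Proof.* Apply Lemma 1 with $W=\xi_i$, $\Gamma=N^{1/4}$ and $L$ large. With $S_j=\sum_iB_i^j$,
$$M(s)=\tanh(sB_i)\exp\Big[-\frac{S_4s^4}{12}+\frac{S_6s^6}{45}-\cdots\Big].$$
This is bounded for $|s|\le2\Gamma$. Also $|\langle\xi_ie^{ity}\rangle|\le e^{-[U(t)-1]/2}$, so the lemma applies.

Since $S_{2j}=O(N^{1-j})$, we have $M_j=O(\delta N^{-\lceil(j-1)/4\rceil})$ for odd $j$. For $j=4q+1$ the only term of this size is $B_i(-S_4/12)^q/q!$. The vector $\boldsymbol u=\langle T\boldsymbol\xi\rangle$ is therefore $\rho_N\boldsymbol B+o(|\rho_N|)$ when $k=4q+1$. For the critical wedge,
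$$u_i=-\tfrac13h_3B_i^3-\tfrac1{12}h_5S_4B_i+O(\delta N^{-2}),$$
which by (1) becomes
$$u_i=\sqrt{\frac2\pi}\,\frac{a^2}{12N^{3/2}}\Big[4(b_i^3-m_4b_i)-m_4(2-a^2)b_i+o(1)\Big].$$

The vectors $T^\mu\boldsymbol\xi^\mu-\boldsymbol u$ are independent and centred. Their covariance is at most the identity, and their squared length is $N+O(\sqrt N)$. By Chebyshev's inequality, $\boldsymbol J_{\rm H}-\boldsymbol u$ has squared length $(1+o(1))N/p$, and its component along any fixed unit vector is $O(p^{-1/2})$, in probability. Hence $R_{\rm H}=\boldsymbol B\cdot\boldsymbol u/\sqrt{|\boldsymbol u|^2+N/p}+o(1)$, which gives (8) and (9). ∎

Binary inputs thus generate a weak Hebbian signal where the Gaussian theory has none. Under rule (2) this signal competes with the Gaussian force of order $R^{k-1}$. The force on the overlap is
$$F(\boldsymbol J)=\langle\boldsymbol v\cdot\boldsymbol B\rangle=\langle yh(y)g(x)\rangle-R\,\langle h(y)\,xg(x)\rangle.\tag{10}$$
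For non-Gaussian inputs it is not a function of $R$ alone. Over very long times $\boldsymbol J$ might also concentrate on a few coordinates, so that $x$ need not be nearly Gaussian. We therefore need an expansion that holds on the whole sphere. Define
$$\theta=\frac\kappa{r!}\sum_iB_i^r=(1+o(1))\frac{\kappa m_r}{r!}\epsilon^r,\qquad A(z)=z^n+\epsilon^{n-d}z^d,\qquad \bar R=|R|+\delta.$$

**Lemma 2.** *For every sigmoid, uniformly over all unit vectors $\boldsymbol J$,*
$$F(\boldsymbol J)=h_k\sum_{l=0}^q\frac{\theta^l}{l!}\frac{R^{\,n-rl}}{(n-rl)!}\big\langle g^{(n-rl)}(x)\big\rangle+O\Big(\big[\bar R+\delta/\bar R\big]A(\bar R)\Big).\tag{11}$$
*In particular $|F|\le CA(\bar R)$.*

*Proof.* The Hermite coefficients of $yh(y)$ are $h_{j+1}+jh_{j-1}$. They vanish for $j<n$ and equal $h_k$ at $j=n$. Those of $h$ vanish for $j\le n$. For Gaussian inputs (11) now follows from Mehler's formula. For other inputs we apply Lemma 1 to $W=e^{i\omega x}$. Put $\Omega=1+|\omega|$ and $\lambda=|R|+\epsilon$.

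*Step 1: the generating function.* Let $\psi(z)=\log\langle e^{z\xi_1}\rangle=z^2/2+\kappa z^r/r!+\cdots$, which is analytic near zero. Define
$$\Phi(z,w)=\langle e^{(z+iw)\xi_1}\rangle e^{-\psi(z)-izw}=\varphi(w)+\sum_{j\ge1}\Phi_j(w)z^j.$$
By independence,
$$M(s)=\exp\Big[\sum_i\psi(sB_i)-\frac{s^2}2+i\omega Rs\Big]\prod_i\Phi(sB_i,\omega J_i).$$

We have $\Phi(z,0)=1$ and $\partial_w\Phi(z,0)=i[\psi'(z)-z]=O(z^{r-1})$. Thus $\Phi_j(0)=0$ for all $j\ge1$, and $\Phi_j'(0)=0$ for $j\le r-2$. The function $\Phi$ and its first two $w$-derivatives are bounded for real $|w|\le\Omega$ and complex $|z|\le c/\Omega$. Cauchy's estimate therefore gives
$$|\Phi_j(w)|\le(C\Omega)^jw^2\quad(j\le r-2),\qquad |\Phi_j(w)|\le(C\Omega)^j|w|\quad(j\ge r-1).$$

Now use $|\varphi|\le1$, $\sum_iJ_i^2=1$ and $\sum_i|J_i|\le\sqrt N$. We obtain
$$M(s)=e^{\theta s^r+i\omega Rs}\big[\langle e^{i\omega x}\rangle+G(s)\big],\tag{12}$$
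where the Taylor coefficients of $G$ are bounded in modulus by those of $\exp[\Sigma(C\Omega^3s)]-1$, with
$$\Sigma(s)=\sum_{j\ge1}\delta^js^j+\epsilon^r\sum_{j\ge r-1}\delta^{\,j-r+1}s^j+\epsilon^r\sum_{j>r}\delta^{\,j-r}s^j.\tag{13}$$
The first two sums come from the two bounds on $\Phi_j$. The third comes from the terms of $\psi$ beyond order $r$.

*Step 2: inversion.* Take $\Gamma=1/(\lambda\Omega^3)$, which is at most $\sqrt N$. Since $\delta/\epsilon=N^{-1/r}$, the quantity $\Sigma(C/\epsilon)$ is bounded. Hence $|M(s)|\le C$ for $|s|\le2\Gamma$, and $|M_j|\le C(\lambda\Omega^3)^j$.

The function $f(s)$ is $2^{-1/2}$ times the $L^2$ norm of $1-e^{is(\xi_1-\xi_2)}$, so it is 1-Lipschitz. This implies $f(s+s')^2\ge f(s)^2/2-s'^2$, and so
$$|\langle e^{i\omega x+ity}\rangle|\le e^{-U(t)/4+\omega^2/2}.$$
If $\Gamma\ge C_0\Omega$ for a large constant $C_0$, then (6) verifies the remaining hypothesis of Lemma 1. We conclude that
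$$\langle H(y)e^{i\omega x}\rangle=\sum_{j\le L}H_jM_j+O\big((\lambda\Omega^4)^L\big).\tag{14}$$
If $\Gamma<C_0\Omega$, then $\lambda\Omega^4>1/C_0$, and (14) holds trivially by the bound on $M_j$. So (14) holds for every $\omega$.

*Step 3: power counting.* Take $L=n+r$. We suppress fixed powers of $\Omega$. Consider a monomial contributing to $M_j$ in (12), with $n\le j\le L$, and bound its $G$-part by means of (13). Let $l$ be the number of its factors that carry $\theta$ or $\epsilon^r$. It then contains at least $j-rl$ further factors $R$ or $\delta$. For $l\le q$ we have $\epsilon^{rl}\bar R^{\,n-rl}\le A(\bar R)$. There are three kinds of error term.

- If $l>q$, the monomial is $O(\epsilon^{r(q+1)})=O(\epsilon^{n-d}\delta^{r-2})$. Since $d\le r-2$, this is $O(A(\bar R)\,\delta/\bar R)$.
- If $l\le q$ and $j>n$, it is $O(\bar RA(\bar R))$.
- If $l\le q$, $j=n$ and the monomial involves $G$, there are two cases. A factor from the second sum in (13) supplies one additional small factor, giving $O(\bar RA(\bar R))$. A factor from the first or third sum forces one of the small factors to be $\delta$, giving $O(A(\bar R)\,\delta/\bar R)$.

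The remainder in (14) is $O(\bar R^{\,n+1}+\epsilon^{r(q+1)})$ and obeys the same bounds. The only terms left are
$$H_n\sum_{l=0}^q\frac{\theta^l}{l!}\frac{(i\omega R)^{n-rl}}{(n-rl)!}\langle e^{i\omega x}\rangle.$$
We integrate over $\omega$ against the Fourier transform of $g$ for $H=yh$, and against that of $xg$ for $H=h$. Both transforms decay faster than any power of $\Omega$. Substitution in (10) gives (11). ∎

For $k=5$ and $r=4$ the main term of (11) is, to leading order,
$$\frac{h_5}{24}\Big[R^4\langle g^{(4)}(x)\rangle+\frac{\kappa m_4}{N}\langle g(x)\rangle\Big].$$
The second term dominates for $|R|\ll N^{-1/4}$, a range much wider than the initial overlap $N^{-1/2}$. If the two terms have the same sign, the second carries the student across the slowest part of the plateau. If their signs differ, the force has a stable zero.

To turn this picture into a proof we estimate one step of (2), by a drift and martingale argument in the spirit of [6]. Since $\boldsymbol v\perp\boldsymbol J$,
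$$\Delta R=\zeta(1-\chi)\,\boldsymbol v\cdot\boldsymbol B-\chi R,\qquad \chi=1-(1+\zeta^2|\boldsymbol v|^2)^{-1/2}.$$
Here $|\boldsymbol v\cdot\boldsymbol B|\le C(1+|y|)$ and $0\le\chi\le C\zeta^2|\boldsymbol\xi|^2$. The event $\{|x|\le2,\ |\boldsymbol\xi|^2\ge N/2\}$ has probability bounded below, and on it $\chi\ge c\zeta^2N$. Put $Z=C(1+|y|+|\boldsymbol\xi|^2/N)$. Using $\zeta\le1/N$, we find uniformly in $\boldsymbol J$ and $\eta$ that
$$|\Delta R|\le\zeta Z,\qquad\langle e^{cZ}\rangle\le C,\tag{15}$$
$$\langle\Delta R\rangle=\zeta F(\boldsymbol J)-\langle\chi\rangle R+O(\zeta^2),\qquad c\zeta^2N\le\langle\chi\rangle\le C\zeta^2N.\tag{16}$$

Let $R_1=\epsilon$ if $d=0$, and $R_1=\delta$ if $d\ge2$. Put $\Lambda=A(R_1)/R_1$. Then $N/\Lambda^2$ has the order $\tau$ of (5), or $N^n$ for Gaussian inputs. Directly from the definition of $A$,
$$A(z)\ge c\Lambda z\quad(z\ge\delta),\qquad \int_\delta^\infty\frac{dz}{A(z)}\le\frac C\Lambda,\qquad A(\bar R)\le\Lambda R_1\Big(1+\frac{|R|}{R_1}\Big)^n.\tag{17}$$

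**Lemma 3.** *Assume (15) and (16).*

*(a) Suppose that $F\le0$ whenever $R/\epsilon\in I_+$, and $F\ge0$ whenever $R/\epsilon\in I_-$. Here $I_+\subset(0,\infty)$ and $I_-\subset(-\infty,0)$ are fixed compact intervals of positive length. If $R(0)=o(\epsilon)$, then for every schedule the probability that $|R|$ exceeds $C\epsilon$ within $\ell$ steps is at most $C\ell e^{-cN\epsilon^2}$.*

*(b) Suppose that $|F|\le CA(\bar R)$ and $R(0)=O(\delta)$. For any time-independent rates and any fixed $R_*>0$, the probability that $|R|$ reaches $R_*$ within $o(N/\Lambda^2)$ steps tends to zero.*

*(c) Suppose that $F\ge cA(R)$ for $K_0\delta\le R\le R_*$, where $K_0\ge1$, and that $R(0)\ge(K_0+1)\delta$. For any prescribed probability below one, a rate $\eta=\nu\Lambda$ with $\nu$ a small constant brings $R$ to $R_*$ within $O(N/\Lambda^2)$ steps with at least that probability.*

*Proof.* (a) Put $\gamma=c_0N\epsilon$, so that $\gamma\zeta\to0$. For $R\in\epsilon I_+$, Taylor's formula with (15) and (16) gives
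$$\langle e^{\gamma\Delta R}\rangle\le1-c\gamma\zeta^2N\epsilon+C\gamma\zeta^2+C\gamma^2\zeta^2\le1,$$
provided $c_0$ is small. The same $c_0$ works for all $\zeta\le1/N$. So $e^{\gamma R}$ is a supermartingale while $R$ is in this band, whatever the schedule.

By (15), a single step exceeds one third of the width of the band with probability at most $Ce^{-cN\epsilon}$. In the absence of such steps, every upward passage visits the lowest third of the band. From there, optional stopping bounds the probability of leaving through the top before the bottom by $e^{-c\gamma\epsilon}$. We sum over the at most $\ell$ starting times. The band $\epsilon I_-$ is treated in the same way.

(b) Put $u=R/R_1$ and $\nu=\eta/\Lambda$. By (15), $|\Delta u|\le\zeta\sqrt NZ$. For any fixed positive integer $j$, the binomial expansion with (16) and (17) gives
$$\langle\Delta(u^{2j})\rangle\le\frac{\Lambda^2}N\Big[C\nu(1+|u|)^{2j+n-1}+\nu^2(C-cu^{2j})\Big].\tag{18}$$
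We stop the process when $|u|$ first reaches a level $u_*$. By passing to subsequences, it suffices to treat bounded $\nu$ and $\nu\to\infty$.

If $\nu$ is bounded, fix $u_*$. The bracket in (18) is then bounded. The probability of reaching $u_*$ within $o(N/\Lambda^2)$ steps is thus at most $[u(0)^{2j}+o(1)]/u_*^{2j}$. This is arbitrarily small for large $u_*$.

If $\nu\to\infty$, take $u_*=\nu^s$ with $s>0$ small. Since $\nu\le1/\Lambda\le N^C$, we can arrange that $u_*R_1\to0$ and $u_*^{n-1}=o(\nu)$. The bracket in (18) is then at most $C\nu^2$ before stopping. The probability in question is at most $C\nu^{2-2js}$, which tends to zero for $j>1/s$.

(c) For small $\nu$, equations (16) and (17) give $\langle\Delta R\rangle\ge c\zeta A(R)$ on $[K_0\delta,R_*]$. Let $V(z)=\int_z^\infty dz'/A(z')$ for $z\ge\delta$, continued along its tangent for $z<\delta$. Then $V\ge0$. Its derivative is Lipschitz, with constant at most $\sup_{z\ge\delta}n/[zA(z)]\le CN/\Lambda$. On the interval we therefore have
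$$\langle\Delta V\rangle\le-c\zeta+C\zeta^2N/\Lambda=-(c-C\nu)\zeta.$$
Since $V(R(0))\le C/\Lambda$, the mean exit time from the interval is at most $CN/(\nu\Lambda^2)$.

It remains to bound the probability of a downward exit. Until the exit, $R$ has drift at least $c\zeta\Lambda\delta$ per step and conditional variance at most $C\zeta^2$. We use the Dubins–Savage inequality [17]: a martingale starting from zero, with accumulated conditional variance $w_\ell$, ever reaches $a_1+a_2w_\ell$ with probability at most $1/(1+a_1a_2)$. Apply it to minus the martingale part of $R$, with $a_1=\delta$ and $a_2=c\Lambda\delta/\zeta$. A downward exit then has probability at most $C\nu$. Choosing $\nu$ small and applying Markov's inequality to the exit time completes the proof. ∎

*Proof of Theorem 1.* Write $g(x)=\int dz\,\phi(z)\cos(\beta xz)$. Since $1-t^2/2\le\cos t\le1$ and $\langle x^2\rangle=1$, every even $j\le n$ and every unit $\boldsymbol J$ satisfy
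$$\langle g^{(j)}(x)\rangle=(-1)^{j/2}(j-1)!!\,\beta^j(1-e_j),\qquad0\le e_j\le k\beta^2/2.\tag{19}$$
Put $s=r/2$, $z=\beta^2R^2/2$ and $\theta'=(-1)^s\theta$. The main term of (11) becomes
$$|h_k|\,z^{d/2}\sum_{i=0}^q(1-e_{ri+d})\frac{\theta'^{\,q-i}}{(q-i)!}\frac{z^{si}}{(si+d/2)!}.\tag{20}$$

In cases (i) and (iii) we have $q=0$ or $\theta'>0$. For $\beta^2<2/k$ all coefficients in (20) are positive, so (20) is at least $cA(R)$. If $K_0$ is large and $R_*$ is small, the error in (11) is at most half of this on $[K_0\delta,R_*]$. Parts (b) and (c) of Lemma 3 now prove (i) and (iii).

In case (ii) we have $q\ge1$ and $\theta'<0$. Put $z^s=|\theta|X$, so that a fixed $X>0$ corresponds asymptotically to a fixed $|R|/\epsilon$. The sum in (20) equals $|\theta|^q[P(X)+O(\beta^2)]$, uniformly for bounded $X$, where
$$P(X)=\sum_{i=0}^q\frac{(-1)^{q-i}X^i}{(q-i)!\,(si+d/2)!}.$$

This polynomial takes both signs on $(0,\infty)$. Indeed, in terms of rising factorials,
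$$\frac{(si+d/2)!}{(d/2)!}=s^{si}\prod_{j=1}^s\Big(\frac{d/2+j}{s}\Big)_i .$$
Since $0\le d/2<s$, one factor is $(1)_i=i!$. Each of the other $s-1\ge1$ factors is the $i$-th moment of a Gamma variable. A scaled product of independent Gamma variables therefore gives a positive random variable $X$, with a density, whose $i$-th moment is $(si+d/2)!/[(d/2)!\,i!]$. The mean of $P(X)$ is proportional to $\sum_i(-1)^{q-i}\binom qi=0$. As $P$ is not the zero polynomial, it takes both signs.

Choose one compact interval in $(0,\infty)$ on which $P<0$ and one on which $P>0$. For $\beta$ below a threshold depending only on $k$, the sum in (20) has the same signs there. When $q=1$ we may instead take $X$ very small and very large, and then only $\beta^2<2/k$ is needed.

The main term is even in $R$, and for $|R|$ of order $\epsilon$ the error in (11) is $o(\epsilon^n)$. Hence there are intervals $I_\pm$ as in Lemma 3(a) such that
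$$F\le-c\epsilon^n\quad(R/\epsilon\in I_+),\qquad F\ge c\epsilon^n\quad(R/\epsilon\in I_-).\tag{21}$$
Since $N\epsilon^2=N^{2/r}$, Lemma 3(a) gives (4).

For a restricted training set, the one-step averages become averages over its $p$ examples. With probability tending to one, the average of $e^{cZ}$ is bounded, and all but a vanishing fraction of the examples have $|\boldsymbol\xi|^2\ge N/2$. Since $p\gg N$, the empirical input covariance tends to the identity in operator norm [18]. So for every $\boldsymbol J$ at least half of the examples have $|x|\le2$. Thus (15) and (16) remain valid with the empirical force $\hat F$ in place of $F$.

Both $g$ and $xg$ are Lipschitz. Symmetrization and the contraction inequality for Rademacher sums [19] therefore bound the mean of $\sup_{\boldsymbol J}|\hat F-F|$ by
$$C\sqrt{\big\langle(1+y^2)(1+|\boldsymbol\xi|^2)\big\rangle/p}\le C\sqrt{N/p}=o(\epsilon^n).$$
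So (21) holds for $\hat F$ with probability tending to one, and Lemma 3(a) applies again. ∎

The trap comes from the combination of inputs and student, and a different student can exploit the same inputs. Given any non-Gaussian input law of our class with $r<k$, choose a positive even Schwartz function $g_0$ such that $g_0^{(n-rl)}(0)$ has the sign of $\kappa^{q-l}$ for $0\le l\le q$. Take $g(x)=g_0(\beta x)$ with $\beta$ small, and orient $\boldsymbol B$ so that $h_k\kappa^q>0$. All coefficients in (11) are then positive, uniformly in $\boldsymbol J$, and Lemma 3 shows that the escape time has the order (5). By Lemma 3(b), no sigmoid does better at a constant rate. For $k\equiv1\pmod4$, the best sigmoid thus needs of order $N^{k/2}$ steps on binary inputs, whereas on Gaussian inputs every sigmoid needs at least of order $N^{k-1}$.

Our last result concerns the ordinary reversed wedge at $a=a_c$. Here $k=3$, so for weights with a density Theorem 1(i) gives the Gaussian time $N^2$. The model of [3] also admits binary teacher weights. In that case $y$ lies on a lattice, and both effects appear already for $k=3$. Let $z_N\in(-1,1)$ be the even integer nearest to $a_c\sqrt N$, minus $a_c\sqrt N$. As $N$ increases, $z_N$ sweeps repeatedly through this interval.

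**Theorem 3.** *Take binary inputs, $B_i=\pm N^{-1/2}$ with $N$ odd, the teacher $T_{a_c}$, and the error-function student with $\beta=1/2$. Fix $z_0>0$.*

*Along values of $N$ with $z_N\ge z_0$, the escape time has order $N^{3/2}$.*

*Along values of $N$ with $z_N\le-z_0$, the trapping bound (4) holds with $r=4$, for every schedule and every start with $R(0)=o(N^{-1/4})$.*

*Proof.* The field $y$ takes values in the lattice $\mathcal L$ of odd multiples of $\delta$. For $z\in\mathcal L$,
$$\langle W\,1_{\{y=z\}}\rangle=\frac\delta\pi\int_{|t|\le\pi/(2\delta)}dt\,e^{-itz}\langle We^{ity}\rangle.$$
On this range $U(t)=N\sin^2(t\delta)\ge4t^2/\pi^2$, which replaces (6). The argument leading to (7) shows that the right-hand side is $2\delta[\Pi(z)+O(\Gamma^{-L-1})]$. Multiply by $H(z)$ and sum over $|z|\le\Gamma^{1/2}$. This proves Lemma 1, and hence (14), with $H_j$ replaced by the lattice sum
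$$2\delta\sum_{z\in\mathcal L}\phi(z)H(z){\rm He}_j(z).$$

On $\mathcal L$ the teacher coincides with the wedge of width $a_N=a_c+z_N\delta$, whose jumps lie midway between lattice points. By the midpoint rule, the lattice sums equal the Hermite coefficients for width $a_N$ up to $O(\delta^2)$. For $H=yT$, the coefficients of orders $0,1,2$ are therefore
$$\sqrt{2/\pi}\,a_cz_N\delta+O(\delta^2),\qquad 0,\qquad h_3+O(\delta).$$
For $H=T$ they are $0$, $O(\delta)$ and $0$.

By (12) and (13), up to fixed powers of $\Omega$,
$$M_0=\langle e^{i\omega x}\rangle,\qquad M_2=\tfrac12(i\omega R)^2M_0+O(\delta\bar R),\qquad M_j=O(\lambda^j).$$
Here $\epsilon=N^{-1/4}$ and $\delta=\epsilon^2$. Using (14) with $L=3$ and integrating over $\omega$, we get
$$F(\boldsymbol J)=\sqrt{\frac2\pi}\,a_c\Big[z_N\epsilon^2\langle g(x)\rangle-\frac{a_c}2R^2\langle g''(x)\rangle\Big]+O\big((|R|+\epsilon)^3\big).$$
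By (19), both $\langle g\rangle$ and $-\langle g''\rangle$ lie between positive constants.

If $z_N\ge z_0$, parts (b) and (c) of Lemma 3 apply with $A(R)=R^2+\epsilon^2$ and $R_1=\epsilon$, for which (17) holds with $n=2$. They give an escape time of order $N/\epsilon^2=N^{3/2}$.

If $z_N\le-z_0$, the force is negative for small positive $R/\epsilon$ and positive for large negative $R/\epsilon$. Lemma 3(a) then gives (4). ∎

To summarize, for a sigmoidal student of small gain and an odd teacher of order $k$, the Gaussian learning time $N^{k-1}$ holds for symmetric i.i.d. inputs precisely when their moments below order $k$ are Gaussian. Otherwise the first deviating cumulant either lowers the exponent or replaces the power law by a stretched exponential. No finite number of matching moments guarantees universality for all teachers. These effects occur on longer scales than those of [2, 3], and leave their solutions at finite $p/N$ and $\ell/N$ intact. We have not treated large gains, where the signs in (11) may depend on $\boldsymbol J$, nor the squared loss, nor the evolution after the overlap has become macroscopic.
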